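\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\Sc}{{\mathbb S}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Deterministic Black-Box Complexity of Active-Set Newton Systems for Elliptic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many scalar PDE solves a deterministic black-box method needs for one active-set Newton system with control, mixed or state constraints. The method may solve exactly any real or complex linear system in which the discrete operator occurs once, and it has no other access to the operator. The worst case is taken over all symmetric matrices, possibly dense, that are spectrally equivalent to the finite difference Laplacian with a given constant $\omega>1$. The active set and its complement must each contain a cube of fixed size. Our upper and lower bounds match in all problem parameters, up to constant factors and an additive term logarithmic in the accuracy. In three dimensions and at fixed accuracy, the count has order $\nu^{-3/16}$ for control constraints with small cost parameter $\nu$ on fine meshes. It has order $h^{-3/4}$ for state constraints with fixed $\nu$ and mesh size $h$. Conjugate gradients with the Schur complement approximation of Porcelli, Simoncini and Tani attain the upper bound. In this model, the loss of robustness away from the curve $\nu=\epsilon^2$, with $\epsilon$ the Lavrentiev parameter, is therefore unavoidable.
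\end{abstract}

\section{The problem}
We are concerned with the cost of an active-set Newton step for the problems
\begin{equation}\label{pb}
\begin{array}{l}
\displaystyle\min_{\rm y,u}\ \frac12\|{\rm y-y_d}\|_{L^2(\Omega)}^2+\frac\nu2\|{\rm u}\|_{L^2(\Omega)}^2\\[2mm]
\mbox{ s.t. }\left\{\begin{array}{ll}
{\rm L\,y=u}&\mbox{ in }\Omega,\\
{\rm a}\le\alpha_u{\rm u}+\alpha_y{\rm y}\le{\rm b}&\mbox{ a.e. in }\Omega.
\end{array}\right.
\end{array}
\end{equation}
Here $\Omega=(0,1)^d$, $\nu>0$, and ${\rm L}$ is an elliptic operator with Dirichlet boundary conditions. The weights $\alpha_u,\alpha_y\ge0$ are not both zero. Their ratio $\epsilon=\alpha_u/\alpha_y$ distinguishes {\em Control Constraints} (CC, $\epsilon=\infty$), {\em Mixed Constraints} (MC, $0<\epsilon<\infty$) and {\em State Constraints} (SC, $\epsilon=0$).

Each Newton system couples a state and an adjoint equation. Porcelli, Simoncini and Tani \cite{PST} approximate its Schur complement by a factorized matrix, whose inverse is applied through two scalar solves with a diagonally modified PDE matrix. For $\nu=\epsilon^2$ they prove that the preconditioned eigenvalues lie in $[\frac12,3]$ for every active set. For other parameters they obtain no bound uniform in both the parameters and the active set.

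One may hope to close this gap with other shifts, more factors, or nested iterations. The hope is strongest for a self-adjoint operator, because without active constraints a single complex shifted solve then inverts the Schur complement.

In this paper we show that no deterministic method built from scalar solves improves on the order of the worst-case cost of the approach in \cite{PST}. Let $h$ be the mesh size and $\delta$ the required error reduction, and set
\begin{equation}\label{lengths}
r=\max\big\{h,\min\{\nu^{1/4},\epsilon^{1/2}\}\big\},\qquad
R=\max\{\nu^{1/4},\epsilon^{1/2}\},\qquad \ell=\ln\frac1\delta .
\end{equation}
Suppose that the active and inactive sets each contain a cube of fixed size. We prove that the number of solves that is necessary and sufficient is
\begin{equation}\label{N}
\cN=\min\Big\{\ell\,\frac Rr,\ \Big(\frac\ell r\Big)^{d/(d+1)}\Big\},
\end{equation}
up to constant factors and an additive term of order $\ell$. The lower bound holds for symmetric matrices whose spectral equivalence constant with the Laplacian is arbitrarily close to one. The shifts may be indefinite, complex, nondiagonal and adaptively chosen. A smaller power of $1/r$ persists under discrete $H^{1+\sigma}$ regularity for every $\sigma<1$.

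Like the classical optimality theorem for conjugate gradients \cite{NY}, this is a worst-case statement about a class of matrices. Our hard matrices are dense in general. The result does not limit methods that read the entries of a sparse stencil, or methods designed for one known operator. It shows that ellipticity, symmetry and exact scalar solvers are not enough for robustness.

Section \ref{sec:descr} fixes the computational model and states the main theorem, and Section \ref{sec:overview} discusses earlier work. Section \ref{sec:core} contains the central construction. In Section \ref{sec:elliptic} we transfer it to elliptic operators, prove the matching upper bound and examine the parameter dependence. Section \ref{sec:concl} concludes, and two auxiliary proofs are given in the appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms. The transpose $x^T$ involves no complex conjugation. For a subspace $\cU$, $P_\cU$ is the orthogonal projector and $x_\cU=P_\cU x$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $h$, $\nu$, $\epsilon$, $\delta$, the active set and the number of queries.

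\section{Description of the problem}\label{sec:descr}

\subsection{The active-set Newton step}
We use a uniform grid with $n=(1/h-1)^d$ interior nodes, and divide out the lumped mass matrix $h^dI$. Let $K$ be the $(2d+1)$-point Dirichlet Laplacian. Let $L\in\RR^{n\times n}$ be the discrete operator, with $L+L^T\succ0$. We fix one Newton step, with active set $\cA$ and inactive set $\cI$, and let $\Pi$ be the diagonal projector onto $\cA$. The Newton equation of \cite{PST} is the optimality system of
\begin{equation}\label{step}
\begin{array}{l}
\displaystyle\min_{y,u}\ \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\[1mm]
\mbox{ s.t. }\ Ly=u-f,\qquad(\alpha_uu+\alpha_yy)_i=b_i\quad(i\in\cA).
\end{array}
\end{equation}
We call $(y_d,f,b)$ the {\em data}. Put $w=(y,\sqrt\nu\,u)$, $F=\sqrt\nu L$ and
$$
c=\frac{\alpha_y\sqrt\nu}{\sqrt{\alpha_y^2\nu+\alpha_u^2}},\qquad
s=\frac{\alpha_u}{\sqrt{\alpha_y^2\nu+\alpha_u^2}} .
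$$
Thus $c^2+s^2=1$ and $s/c=\epsilon/\sqrt\nu$. In the notation of \cite{PST}, $c^2=\gamma_1$ and $s^2=\gamma_2$.

Let $w^*$ solve (\ref{step}). Let $w^0$ solve the same problem with the state equation omitted, so that $w^0$ does not depend on $L$. Let ${\cal P}$ be the orthogonal projector onto $\{(w_1,w_2):\Pi(cw_1+sw_2)=0\}$. Then $w^0-w^*$ is the shortest vector in the range of ${\cal P}$ that $[F,-I]$ maps to $f_0=[F,-I]w^0+\sqrt\nu f$. Hence
\begin{equation}\label{schur}
w^*=w^0-{\cal P}[F,-I]^Tp^*,\qquad \Sc p^*=f_0,\qquad \Sc=[F,-I]\,{\cal P}\,[F,-I]^T .
\end{equation}
If $p^*$ is replaced by an approximation, the error in $w$ equals the $\Sc$-norm of the error in $p$.

The matrix $\Sc$ is the reduced Schur complement of \cite{PST}, where it is approximated by
$$
\widehat\Sc=L_1L_1^T,\qquad L_1=F(I-c^2\Pi)^{1/2}+(I-s^2\Pi)^{1/2}.
$$
With $q=F^Tp$, the two quadratic forms are
\begin{equation}\label{forms}
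\begin{array}{l}
p^T\Sc p=\|cp_\cA+sq_\cA\|^2+\|p_\cI\|^2+\|q_\cI\|^2,\\[1mm]
p^T\widehat\Sc p=\|cp_\cA+sq_\cA\|^2+\|p_\cI+q_\cI\|^2 .
\end{array}
\end{equation}
They give the bound $\Sc\succeq\frac12\widehat\Sc$ of \cite{PST}. Both matrices are positive definite: $p^T\widehat\Sc p=0$ implies $p^Tq\le0$, and hence $p=0$.

\subsection{Black-box solvers}
A {\em query} is a square linear system
\begin{equation}\label{query}
(E_0+E_1LE_2)\,x=x_0\qquad\mbox{or}\qquad(E_0+E_1L^TE_2)\,x=x_0 .
\end{equation}
The algorithm chooses the complex matrices $E_0,E_1,E_2$ and the vector $x_0$, of any conforming sizes. It receives the exact solution, or a report that the coefficient matrix is singular. Each of the following costs one query:
\begin{itemize}
\item a product with $L$ or $L^T$, via the system $x_1=x_0$, $x_2-Lx_1=0$ or its analogue for $L^T$;
\item a solve with $L_1$, with $L_1^T$, or with $L+E$ for any known complex matrix $E$;
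\item a subdomain solve, a Galerkin coarse solve, or a solve with a bordered $L$.
\end{itemize}
The Newton system itself is not a query, since $L$ occurs in it twice.

An algorithm knows the parameters, $\cA$, the data, and a class $\cL$ containing $L$. It learns about $L$ only through queries, which may depend on earlier answers. All other computation is free, including any computation with $K$. We denote by $Q(\cL)$ the least $k$ such that some deterministic algorithm with at most $k$ queries returns a vector $\widehat w$ with
\begin{equation}\label{goal}
\|\widehat w-w^*\|\le\delta\,\|w^0-w^*\|
\end{equation}
for all $L\in\cL$ and all data.

For $\omega>1$ we consider the classes
\begin{eqnarray*}
\cL_\omega&=&\big\{L:\ \tfrac12(L+L^T)\succeq\omega^{-1}K,\ \ \|K^{-1/2}LK^{-1/2}\|\le\omega\big\},\\
\cL_\omega^{\rm sym}&=&\big\{L=L^T:\ \omega^{-1}K\preceq L\preceq\omega K\big\}\subset\cL_\omega .
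\end{eqnarray*}
The first expresses the Lax--Milgram hypotheses. It contains the upwind discretizations of $-\Delta+\beta\cdot\nabla$ for constant $\beta$, with $\omega$ independent of $h$. We call $\cA$ {\em $\rho_0$-nondegenerate} if each of $\cA$ and $\cI$ contains a cube of grid nodes with at least $\rho_0/h$ nodes per side.

\begin{theorem}\label{th:main}
Let $d\ge1$, $\omega>1$ and $\rho_0>0$. There is a constant $C=C(d,\omega,\rho_0)$ such that, for all $h$, $\nu>0$, $\epsilon\in[0,\infty]$, $\delta\in(0,\frac14]$ and every $\rho_0$-nondegenerate active set,
$$
C^{-1}\cN-\ell\ \le\ Q(\cL_\omega^{\rm sym})\ \le\ Q(\cL_\omega)\ \le\ C(\cN+\ell).
$$
The upper bound holds for every active set. It is attained by conjugate gradients applied to $\Sc p=f_0$ with preconditioner $\widehat\Sc$.
\end{theorem}

\section{Overview of the current approaches}\label{sec:overview}
For an empty active set, $\widehat\Sc$ is the approximation of Pearson and Wathen \cite{PW12,PW13}, and the preconditioned eigenvalues lie in $[\frac12,1]$. If $L$ is also symmetric, then $\Sc=F^2+I$, and the two blocks of $w^0-w^*$ are the real and imaginary parts of $(F+{\rm i}I)^{-1}f_0$. If all indices are active, then $\widehat\Sc=\Sc$ \cite{PST}. Some hypothesis on both $\cA$ and $\cI$ is therefore needed in Theorem \ref{th:main}.

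For general active sets, the estimates in \cite{PST} for CC and SC problems involve the norm of a resolvent, which is studied as $\nu\to0$ on a fixed mesh. Porcelli, Simoncini and Stoll \cite{PSS} extend this analysis to sparse controls. Schiela and Ulbrich \cite{SU} analyze closely related shifted preconditioners in function space, and show that the shift weakens the dependence on the critical parameters. Our upper bound is an energy estimate in that spirit, combined with the treatment of outlying eigenvalues by Axelsson and Lindskog \cite{AL}. Dependence on $\nu$ remains in recent bounds, such as those of Haaf and Herzog \cite{HH}. For limited observation, which leads to a similar structure, robust preconditioners were obtained in \cite{MNN,SZ} from $H^2$ regularity and a fourth-order block. These works analyze particular preconditioners, and do not bound the cost of all methods from below.

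Lower bounds for linear systems go back to Nemirovsky and Yudin \cite{NY}. Recent results cover randomized algorithms and general matrices \cite{DEM,Shamir,CEMMU}. They count matrix-vector products, and their hard systems are solved by one query (\ref{query}). Woodworth and Srebro \cite{WS} allow proximal steps for sums of convex functions. They distribute the links of a chain among the summands, so that each proximal step acts locally. A query (\ref{query}) instead involves the whole unknown matrix, together with an arbitrary known one.

We take from this literature the idea of a resisting oracle that builds a hidden chain. We also use a device of Knill, Laflamme and Viola \cite{KLV} to equalize diagonal entries by means of Tverberg's theorem. The new ingredient is the symmetric cell of Proposition \ref{prop:cell}, which stops the solution of a given query and transmits the solution of the Newton system. We know of no earlier lower bound for these systems in the model (\ref{query}).

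\section{A lower bound for two coupled eigenspaces}\label{sec:core}
In this section $F'$ is a symmetric positive definite matrix that acts as $a_\cU I$ on a subspace $\cU\subseteq{\rm range}(\Pi)$ and as $a_\cV I$ on a subspace $\cV\subseteq\ker(\Pi)$. Set $\Sigma=(F')^{1/2}$ and
$$
\phi=\frac{a_\cU}{(sa_\cU+c)^2},\qquad\psi=\frac{a_\cV}{1+a_\cV^2},\qquad
T=\frac{sa_\cU}{sa_\cU+c}P_\cU+\frac{a_\cV^2}{1+a_\cV^2}P_\cV .
$$
Let $\cH$ be the space of real symmetric $n\times n$ matrices with range in $\cU\oplus\cV$. For $H\in\cH$ with $\|H\|\le\frac14$, define
\begin{equation}\label{FH}
F(H)=\Sigma(I+\widehat H)\Sigma,\qquad\widehat H=H(I-TH)^{-1}.
\end{equation}
Since $\|T\|\le1$, the Neumann series shows that $\widehat H\in\cH$ and $\|\widehat H\|\le2\|H\|$. So $F(H)$ is symmetric positive definite. The pairs $(p,q)$ with $q=F(H)p$ are exactly
\begin{equation}\label{graph}
p=\Sigma^{-1}(z-THz),\qquad q=\Sigma\big(z+(I-T)Hz\big).
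\end{equation}
We fix a unit vector $e_0\in\cU$ and the data
\begin{equation}\label{data}
y_d=se_0,\qquad b=\alpha_yy_d,\qquad f=ce_0/\sqrt\nu ,
\end{equation}
which do not depend on $H$. The matrix $T$ has been chosen so that the block $P_\cU HP_\cU$ has no effect on the solution in the active set.

\begin{proposition}\label{prop:normal}
Let $F=F(H)$, $B=P_\cV HP_\cU$ and $W=P_\cV HP_\cV$. Let $\xi\in\cU$ solve
\begin{equation}\label{ridge}
\big(I+\phi\psi\,B^T(I+\psi^2W^2)^{-1}B\big)\,\xi=e_0 .
\end{equation}
For the data (\ref{data}) we have
$$
\Pi\,[sI,-cI](w^0-w^*)=\xi,\qquad\|w^0-w^*\|^2=e_0^T\xi>0 .
$$
\end{proposition}

\begin{proof}
Here $w^0=(se_0,0)$ and $f_0=(sF+cI)e_0$. The space $\cU\oplus\cV$ contains $f_0$ and is invariant under $F$ and $\Pi$, hence under $\Sc$. So $p^*$ minimizes $p^T\Sc p-2f_0^Tp$ over this space. We parametrize it by (\ref{graph}) with $z\in\cU\oplus\cV$. The definition of $T$ gives
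$$
(cp+sq)_\cU=\phi^{-1/2}z_\cU,\qquad
\|p_\cV\|^2+\|q_\cV\|^2=\psi^{-1}\|z_\cV\|^2+\psi\|(Hz)_\cV\|^2 .
$$
Put $\xi=\phi^{-1/2}z_\cU$. By (\ref{forms}), the function to be minimized is
$$
\|\xi\|^2-2e_0^T\xi+\psi^{-1}\|z_\cV\|^2+\psi\,\|\phi^{1/2}B\xi+Wz_\cV\|^2 .
$$
The minimum of the last two terms over $z_\cV$ is $\phi\psi\,(B\xi)^T(I+\psi^2W^2)^{-1}B\xi$. Thus the optimal $\xi$ solves (\ref{ridge}). Finally, (\ref{schur}) gives $\Pi[sI,-cI](w^0-w^*)=\Pi(sFp^*+cp^*)=\xi$ and $\|w^0-w^*\|^2=f_0^Tp^*=e_0^T\xi$.
\end{proof}

\begin{remark}
{\rm
The classical choice would be a bidiagonal $B$ in a hidden basis, with both diagonal blocks of $H$ equal to zero. This fails here. In that case $\xi$ is the $\cU$-component of $(I+{\rm i}\sqrt{\phi\psi}\,H)^{-1}e_0$, which one query provides. We shall keep the bidiagonal chain in $B$, and use the diagonal blocks to cancel the response to each query.
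}
\end{remark}

We first need directions on which a given complex matrix has a simple form. The proof is in the appendix.

\begin{lemma}\label{lem:select}
Let $G\in\CC^{n\times n}$, and let ${\cal Y}\subset\RR^n$ be a subspace with $\dim{\cal Y}+56\le\min\{\dim\cU,\dim\cV\}$. There are orthonormal vectors $e',\tilde e,e''\in\cU$ and $v_1,v_2,v_3\in\cV$, all orthogonal to ${\cal Y}$, and numbers $g_\cU,g_\cV\in\CC$ such that

i) $x^TGy=0$ whenever $x$ and $y$ are two different vectors among the six;

ii) $(e')^TGe'=\tilde e^TG\tilde e=g_\cU$, and $v_i^TGv_i=g_\cV$ for $i=1,2,3$.
\end{lemma}

Let $e\in\cU$ be a unit vector and let $\widehat z\in\CC^n$. Take the six vectors of Lemma \ref{lem:select} for a space ${\cal Y}$ that contains $e$ and the real and imaginary parts of $Ge$ and $\widehat z$. Choose $\varsigma\in\{1,-1\}$ with $\varsigma\,{\rm Re}\,g_\cV\le0$. For $t\ge0$ let
$$
\zeta=\zeta(t)=\frac{tg_\cV}{1-\varsigma tg_\cV}.
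$$
Since $|1-\varsigma tg_\cV|^2\ge1+t^2|g_\cV|^2$, we have $|\zeta|<1$. The {\em cell} from $e$ to $e''$ is the matrix
\begin{equation}\label{cell}
\Delta(t)=t\Big(\Gamma+\Gamma^T+\varsigma\sum_{i=1}^3v_iv_i^T\Big)\in\cH,
\end{equation}
where
$$
\Gamma=v_1(e-e')^T+v_2(e'-e'')^T+\sqrt2\,v_3\tilde e^T+e\,\tilde e^T
+e''\big(2\,{\rm Re}\,\zeta\;e'+|\zeta|^2\tilde e\big)^T .
$$
The entries of $\Delta(t)$ are rational functions of the real variable $t$, and $\Delta(0)=0$. The first two terms of $\Gamma$ add two links to the chain in $B$. The last two lie in the block $P_\cU HP_\cU$, which does not enter (\ref{ridge}).

\begin{proposition}\label{prop:cell}
For all but finitely many $t>0$, every solution $z\in\CC^n$ of
\begin{equation}\label{fix}
z=\widehat z+G\Delta(t)z
\end{equation}
satisfies $(e'')^Tz=0$.
\end{proposition}

\begin{proof}
Let $x$ be one of the six new vectors. The range of $\Delta(t)$ lies in the span of these vectors and $e$. Moreover $x^T\widehat z=x^TGe=0$. By (\ref{fix}) and Lemma \ref{lem:select}\,i),
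$$
x^Tz=(x^TGx)\;x^T\Delta(t)z .
$$
Write $z_e,z',\tilde z,z''$ for the coordinates of $z$ along $e,e',\tilde e,e''$. Taking $x=v_1,v_2,v_3$ gives
$$
v_1^Tz=\zeta(z_e-z'),\qquad v_2^Tz=\zeta(z'-z''),\qquad v_3^Tz=\sqrt2\,\zeta\tilde z .
$$
We insert these into the equations for $x=e',\tilde e,e''$. With $g''=(e'')^TGe''$, we obtain
\begin{eqnarray*}
z'&=&tg_\cU\,(2\zeta z'-\zeta z_e+\bar\zeta z''),\\
\tilde z&=&tg_\cU\,(2\zeta\tilde z+z_e+|\zeta|^2z''),\\
z''&=&tg''\big(\bar\zeta(z'+\zeta\tilde z)+\zeta z''\big).
\end{eqnarray*}
In the equation for $\chi=z'+\zeta\tilde z$, the coordinate $z_e$ cancels. This leaves
$$
\chi=tg_\cU\big(2\zeta\chi+\bar\zeta(1+\zeta^2)z''\big),\qquad
z''=tg''(\bar\zeta\chi+\zeta z''),
$$
a homogeneous system for $(\chi,z'')$. Its determinant is rational in $t$ and equals $1$ at $t=0$, so it has finitely many zeros. For all other $t$ we have $z''=0$.
\end{proof}

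We can now prove the lower bound, using one cell for each query.

\begin{proposition}\label{prop:lower}
Let $0<\theta\le\frac12$ and $k\ge0$, and assume $\dim\cU,\dim\cV\ge60(k+1)$. Consider a deterministic algorithm that makes at most $k$ queries for the data (\ref{data}). There is $\widehat H\in\cH$ with $\|\widehat H\|\le\theta$ such that, for $F=\Sigma(I+\widehat H)\Sigma$, its output satisfies
$$
\frac{\|\widehat w-w^*\|}{\|w^0-w^*\|}\ \ge\ \frac12\exp\Big(-\frac{60(k+1)}{\theta\sqrt{\phi\psi}}\Big).
$$
\end{proposition}

\begin{proof}
Set $\tau=\theta/14$. We may assume that exactly $k$ queries are made.

{\em Queries in terms of $H$.} For $L=\nu^{-1/2}F(H)$ the two forms in (\ref{query}) coincide. By (\ref{graph}), a query is equivalent to the square system
$$
E_0x+\nu^{-1/2}E_1\Sigma\big(z+(I-T)Hz\big)=x_0,\qquad
E_2x-\Sigma^{-1}(z-THz)=0 .
$$
For $\|H\|\le\frac14$ this system is singular exactly when the query is. It has the form
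\begin{equation}\label{Hquery}
(A_0+A_1HA_2)\,{\bf x}={\bf x}_0,\qquad{\bf x}=(x,z),\quad A_2{\bf x}=z,
\end{equation}
with $A_0,A_1,A_2$ independent of $H$. We work with (\ref{Hquery}), which is defined for all $H\in\cH$.

{\em The answers.} We construct matrices $H_j\in\cH$, subspaces $\cX_j\subset\RR^n$, and orthonormal families ${\cal E}_j$ of $6j+1$ vectors, containing $e_0,\dots,e_{2j}\in\cU$. Put
$$
\cH_j=\{H\in\cH:\ (H-H_j)\cX_j=\{0\}\}.
$$
We start from $H_0=0$, $\cX_0=\{0\}$, ${\cal E}_0=\{e_0\}$, and maintain the following properties.
\begin{itemize}
\item[(a)] $\dim\cX_j\le2j$ and $e_{2j}\perp\cX_j$.
\item[(b)] Each of the first $j$ queries that was reported singular is singular for every $H\in\cH_j$.
\item[(c)] Each of the others is nonsingular at $H_j$ and was answered with its solution for $H_j$. The real and imaginary parts of its vector $z$ lie in $\cX_j$.
\end{itemize}
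An answer in (c) solves its query for every $H\in\cH_j$, because $Hz=H_jz$.

Consider query $j+1$. If it is singular on all of $\cH_j$, we report this and put $G=0$, $\widehat z=0$. Otherwise its determinant is a nonzero polynomial on the affine space $\cH_j$. We then move $H_j$ by an arbitrarily small amount within $\cH_j$, so that this query and those in (c) are all nonsingular. We set
$$
\widehat z=A_2(A_0+A_1H_jA_2)^{-1}{\bf x}_0,\qquad G=-A_2(A_0+A_1H_jA_2)^{-1}A_1 .
$$
For $H=H_j+\Delta$, any solution of (\ref{Hquery}) then satisfies $z=\widehat z+G\Delta z$.

In either case, let ${\cal Y}$ be spanned by $\cX_j$, ${\cal E}_j$, and the real and imaginary parts of $Ge_{2j}$ and $\widehat z$. Its dimension is at most $8j+5$, so Lemma \ref{lem:select} applies. We form the cell (\ref{cell}) with $e=e_{2j}$, add its six new vectors to ${\cal E}_j$, and put
$$
e_{2j+1}=e',\qquad e_{2j+2}=e'',\qquad H_{j+1}=H_j+\Delta(t).
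$$
All seven vectors of the cell are orthogonal to $\cX_j$, so $H_{j+1}\in\cH_j$. For each query that is nonsingular at $H_j$, the determinant at $H_j+\Delta(t)$ is rational in $t$ and nonzero at $t=0$. We may therefore choose $t\le\tau$, arbitrarily close to $\tau$, such that these queries remain nonsingular and Proposition \ref{prop:cell} applies.

If the current query was reported singular, we set $\cX_{j+1}=\cX_j$. Otherwise we answer with its solution for $H_{j+1}$, and add the real and imaginary parts of its $z$ to $\cX_j$. Proposition \ref{prop:cell} gives $e_{2j+2}\perp\cX_{j+1}$. Since $\cH_{j+1}\subseteq\cH_j$, properties (a)--(c) hold for $j+1$.

{\em Two completions.} Let $N=4k+1$. For $2k<i\le N$, choose orthonormal vectors $e_i\in\cU$ and $\widehat v_i\in\cV$, orthogonal to $\cX_k$ and ${\cal E}_k$. Dimension $10k+2$ suffices for this. Put $e_i^\pm=e_i$ for $i\le2k$ and $e_i^\pm=\pm e_i$ for $i>2k$. Define
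$$
H^\pm=H_k+t\sum_{i=2k+1}^N\Big(\widehat v_i(e^\pm_{i-1}-e_i^\pm)^T+(e^\pm_{i-1}-e_i^\pm)\widehat v_i^T+\widehat v_i\widehat v_i^T\Big).
$$
By (a), $H^\pm\in\cH_k$. We again choose $t\le\tau$ close to $\tau$, so that the queries in (c) are nonsingular at both matrices. Both matrices then produce all the answers that were given.

If the small moves of the $H_j$ are disregarded, the absolute row sums of $H^\pm$ in the chosen orthonormal vectors are at most $6\tau$. The largest bound occurs at a vector shared by two cells, which contribute at most $4\tau$ and $2\tau$. We can thus ensure $\|H^\pm\|\le7\tau\le\frac14$, and hence $\|\widehat H^\pm\|\le\theta$. The algorithm returns the same $\widehat w$ for $F(H^+)$ and $F(H^-)$.

{\em The two solutions.} First evaluate (\ref{ridge}) with the small moves omitted and every $t$ replaced by $\tau$. Then $W^2=\tau^2I$ on the span of the chosen vectors of $\cV$, and this span contains the range of $B$. Moreover,
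$$
B^TB=\tau^2\sum_{i=1}^N(e_{i-1}^\pm-e_i^\pm)(e_{i-1}^\pm-e_i^\pm)^T+2\tau^2\sum_{\rm cells}\tilde e\,\tilde e^T .
$$
So $\xi^\pm=\sum_{i=0}^N\xi_ie_i^\pm$, where
$$
(I+\mu Z)(\xi_0,\dots,\xi_N)^T=(1,0,\dots,0)^T,\qquad\mu=\frac{\phi\psi\tau^2}{1+\psi^2\tau^2},
$$
and $Z$ is the graph Laplacian of a path with $N+1$ vertices.

Summing the equations gives $\sum_i\xi_i=1$. The recurrence shows that $\xi_i$ is proportional to $\cosh(\vartheta(N+\frac12-i))$, where $\vartheta>0$ and $4\mu\sinh^2(\vartheta/2)=1$. Hence $\xi_0\ge1/(N+1)$ and $\xi_i\ge\exp(-N\vartheta)\,\xi_0$. Since $N-2k=(N+1)/2$,
\begin{equation}\label{gap}
\tfrac14\|\xi^+-\xi^-\|^2=\sum_{i>2k}\xi_i^2\ \ge\ \tfrac12\exp(-2N\vartheta)\,\xi_0,\qquad\xi_0=e_0^T\xi^\pm .
\end{equation}
The numbers $\xi_i$ depend only on $k$ and $\mu$. The solution of (\ref{ridge}) is uniformly continuous in $(B,W)$ on bounded sets. We can therefore fix, before the first query, a tolerance for the moves and the differences $\tau-t$ such that the actual solutions satisfy
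$$
\tfrac14\|\xi^+-\xi^-\|^2\ge\tfrac14\exp(-2N\vartheta)\max_\pm e_0^T\xi^\pm .
$$

By Proposition \ref{prop:normal}, the two solutions of (\ref{step}) are at distance at least $\|\xi^+-\xi^-\|$. For one of them the relative error of $\widehat w$ is thus at least $\frac12\exp(-N\vartheta)$. Finally, $\psi\tau\le1/56$ gives $\vartheta\le\mu^{-1/2}\le15/(\theta\sqrt{\phi\psi})$, and $15N\le60(k+1)$.
\end{proof}

\section{Matching bounds for elliptic operators}\label{sec:elliptic}

\subsection{The lower bound}\label{sec:lb}
Proposition \ref{prop:lower} requires eigenspaces supported in $\cA$ and in $\cI$. A small relative perturbation of $K$ creates them at two prescribed length scales. The proof is in the appendix.

\begin{lemma}\label{lem:modes}
Let $\cA$ be $\rho_0$-nondegenerate, $0<\eta\le\frac1{12}$, $\rho_1=\eta\rho_0/20$, and $\rho_\cU,\rho_\cV\in[h,\rho_1]$. There are subspaces $\cU\subseteq{\rm range}(\Pi)$ and $\cV\subseteq\ker(\Pi)$, and a symmetric matrix $K'$, with the following properties.

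i) $\dim\cU\ge(\rho_1/\rho_\cU)^d$, and $K'=\lambda_\cU I$ on $\cU$ with $\lambda_\cU\asymp\rho_\cU^{-2}$. The same holds for $\cV$. The constants depend only on $d$ and $\rho_0$.

ii) $\|(K-K')K^{-1}\|\le6\eta$. In particular, $(1-6\eta)K\preceq K'\preceq(1+6\eta)K$.

iii) The matrix $D=\lambda_\cU P_\cU+\lambda_\cV P_\cV$ satisfies $\|DK^{-1}\|\le1$.
\end{lemma}

\vskip 0.05in
{\em Proof of the lower bound in Theorem \ref{th:main}.}
Fix $\eta\le\frac1{12}$ and $\theta\le\frac12$, depending only on $\omega$, such that $(1+6\eta)(1+\theta)\le\omega$ and $(1-6\eta)(1-\theta)\ge\omega^{-1}$. Suppose that $k$ queries suffice on $\cL_\omega^{\rm sym}$, and let
$$
\rho=\min\big\{R,\ \rho_1(60(k+1))^{-1/d}\big\}.
$$
We claim that
\begin{equation}\label{claim}
k+\ell\gtrsim\ell\rho/r .
\end{equation}
This is clear if $\rho<r$. Otherwise $h\le r\le\rho\le\rho_1$. We then apply Lemma \ref{lem:modes} with the two lengths $r$ and $\rho$, which gives subspaces of dimension at least $60(k+1)$. We take $F'=\sqrt\nu K'$ and assign the lengths as follows.

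If $\epsilon\ge\sqrt\nu$, let $\rho_\cU=\rho$ and $\rho_\cV=r$. Then $a_\cU\asymp\sqrt\nu/\rho^2$ and $c\le\sqrt\nu/R^2\lesssim a_\cU$, so $\phi\gtrsim1/a_\cU$. Also $a_\cV\asymp\sqrt\nu/r^2\le1$, so $\psi\gtrsim a_\cV$.

If $\epsilon<\sqrt\nu$, let $\rho_\cU=r$ and $\rho_\cV=\rho$. Then $a_\cU\asymp\sqrt\nu/r^2$ and $s\le r^2/\sqrt\nu$, so $\phi\gtrsim a_\cU$. Also $a_\cV\asymp\sqrt\nu/\rho^2\ge1$, so $\psi\gtrsim1/a_\cV$.

In both cases $\sqrt{\phi\psi}\gtrsim\rho/r$. By the choice of $\eta$ and $\theta$, the matrix $L=\nu^{-1/2}F$ supplied by Proposition \ref{prop:lower} belongs to $\cL_\omega^{\rm sym}$. Comparing that proposition with (\ref{goal}) gives
\begin{equation}\label{count}
60(k+1)\ \ge\ \theta\sqrt{\phi\psi}\,\ln\frac1{2\delta}\ \ge\ \frac12\,\theta\sqrt{\phi\psi}\;\ell ,
\end{equation}
where we used $\delta\le\frac14$. Since $\ell>1$, this proves (\ref{claim}).

Now $\rho\gtrsim\min\{R,(k+\ell)^{-1/d}\}$. By (\ref{claim}), either $k+\ell\gtrsim\ell R/r$ or $(k+\ell)^{1+1/d}\gtrsim\ell/r$. In both cases $k+\ell\gtrsim\cN$.
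\endproof

\subsection{The upper bound}
We next estimate all eigenvalues of the preconditioned Schur complement. No assumption on $\cA$ is needed.

\begin{proposition}\label{prop:eig}
Let $L\in\cL_\omega$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\widehat\Sc^{-1}\Sc$. With $C=C(d,\omega)$,
$$
\frac12\le\lambda_m\le2+C\,\frac{\min\{R^2,m^{-2/d}\}}{r^2},\qquad m=1,\dots,n .
$$
\end{proposition}

\begin{proof}
The lower bound was noted after (\ref{forms}). The eigenvalue of $K$ with multi-index $j$ is $4h^{-2}\sum_i\sin^2(\pi j_ih/2)\ge4\|j\|^2$. So the $m$th smallest eigenvalue is at least $4m^{2/d}$, while $\|K\|\le4d/h^2$. Let $p$ be orthogonal to the first $m-1$ eigenvectors of $K$, and let $q=F^Tp$. The definition of $\cL_\omega$ gives
$$
\|p\|^2\le\frac{p^Tq}{\lambda},\qquad\|q\|^2\le\Lambda\,p^Tq,\qquad
\lambda=\frac{4\sqrt\nu\,m^{2/d}}\omega,\qquad\Lambda=\frac{4d\,\omega^3\sqrt\nu}{h^2}.
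$$

Put $x=L_1^Tp$ and $X=-p_\cI^Tq_\cI$. Then $x_\cA=cp_\cA+sq_\cA$, $x_\cI=p_\cI+q_\cI$, and $p^T\Sc p=\|x\|^2+2X$. We may assume $X>0$, so that $Y:=p_\cA^Tq_\cA=X+p^Tq$ exceeds $p^Tq$. We have
$$
4scY\le\|x\|^2,\qquad sY\le\|p\|\,\|x\|\le\sqrt{Y/\lambda}\,\|x\|,\qquad
cY\le\|q\|\,\|x\|\le\sqrt{\Lambda Y}\,\|x\| .
$$
Hence $Y\le\Phi\|x\|^2$, where $\Phi=\min\{1/(4sc),\,1/(s^2\lambda),\,\Lambda/c^2\}$ and $1/0=\infty$.

Next, $X\le Y$ and $X=p_\cI^T(p_\cI-x_\cI)=q_\cI^T(q_\cI-x_\cI)$. These relations give
$$
X\le\tfrac32\Psi Y+\tfrac12\|x\|^2,\qquad\Psi=\min\{1,1/\lambda,\Lambda\}.
$$
Thus $p^T\Sc p\le(2+3\Phi\Psi)\,p^T\widehat\Sc p$ on a subspace of codimension $m-1$. The min-max principle yields $\lambda_m\le2+3\Phi\Psi$.

Let $R_m=\min\{R,m^{-1/d}\}$. If $\epsilon\ge\sqrt\nu$, then $s^2\ge\frac12$, so $\Phi\lesssim R_m^2/\sqrt\nu$ and $\Psi\lesssim\sqrt\nu/r^2$. If $\epsilon<\sqrt\nu$, then $c^2>\frac12$, so $\Phi\lesssim\sqrt\nu/r^2$ and $\Psi\lesssim R_m^2/\sqrt\nu$.
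\end{proof}

\vskip 0.05in
{\em Proof of the upper bound in Theorem \ref{th:main}.}
Start preconditioned conjugate gradients from $p=0$. Each step uses four queries, and two more are needed to form $f_0$ and $\widehat w$. By (\ref{schur}), it suffices to reduce the $\Sc$-norm of the error by the factor $\delta$.

As in \cite{AL}, multiply a scaled Chebyshev polynomial for $[\frac12,\max\{1,\lambda_m\}]$ by $\prod_{i<m}(1-\lambda/\lambda_i)$. This product vanishes at $\lambda_1,\dots,\lambda_{m-1}$ and lies in $[0,1]$ at the other eigenvalues. By Proposition \ref{prop:eig}, the number of steps is at most a constant times
$$
m+\ell+\ell\,\min\{R,m^{-1/d}\}/r .
$$
This also holds for $m>n$, by finite termination. The choices $m=1$ and $m=\lceil(\ell/r)^{d/(d+1)}\rceil$ give the two terms in (\ref{N}).
\endproof

\subsection{Dependence on the problem parameters}
In this subsection the active set is $\rho_0$-nondegenerate. Table \ref{tab} spells out Theorem \ref{th:main} for fixed $\delta$. For $d=3$ the CC count has order $\nu^{-3/16}$ when $h^4\le\nu\to0$. For fixed $\nu$, the MC count has order $\epsilon^{-3/8}$ when $h^2\le\epsilon\to0$, and the SC count has order $h^{-3/4}$ as $h\to0$.

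\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Constraints&Order of $1+Q$\\ \hline
CC&$1+(\nu^{1/4}+h)^{-d/(d+1)}$\\
MC, $\epsilon^2\ge\nu$&$1+\min\{\epsilon^{1/2}/(\nu^{1/4}+h),\ (\nu^{1/4}+h)^{-d/(d+1)}\}$\\
MC, $\epsilon^2\le\nu$&$1+\min\{\nu^{1/4}/(\epsilon^{1/2}+h),\ (\epsilon^{1/2}+h)^{-d/(d+1)}\}$\\
SC&$1+\min\{\nu^{1/4}/h,\ h^{-d/(d+1)}\}$\\ \hline
\end{tabular}
\caption{Deterministic query complexity on $\cL_\omega^{\rm sym}$ and on $\cL_\omega$, for fixed $\delta\le\frac14$.}\label{tab}
\end{table}

In particular, suppose that $\nu,\epsilon\le1$ and that the mesh resolves both lengths, so that $h\le\min\{\nu^{1/4},\epsilon^{1/2}\}$. For fixed $\delta$, the count is bounded on a set of such parameters if and only if $\epsilon^2/\nu$ is bounded above and away from zero on that set. Up to constant factors, this is the curve $\nu=\epsilon^2$ singled out in \cite{PST}.

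The theorem also limits every preconditioner assembled from scalar solves.

\begin{corollary}
For each $L\in\cL_\omega^{\rm sym}$, let $\widetilde\Sc(L)$ be symmetric positive definite. Assume that a deterministic algorithm applies $\widetilde\Sc(L)^{-1}$ to any vector with at most $k_0$ queries, setup included. Then
$$
\sup_{L\in\cL_\omega^{\rm sym}}\frac{\lambda_{\max}(\widetilde\Sc^{-1}\Sc)}{\lambda_{\min}(\widetilde\Sc^{-1}\Sc)}
\ \gtrsim\ \frac{\min\{R^2/r^2,\ r^{-2d/(d+1)}\}}{(k_0+1)^2}.
$$
\end{corollary}

\begin{proof}
Let $\kappa\ge1$ be the supremum. Preconditioned conjugate gradients reach $\delta=\frac14$ with $O((k_0+1)\sqrt\kappa)$ queries. Now apply Theorem \ref{th:main}.
\end{proof}

Finally we consider additional regularity. For $0\le\sigma\le1$ and $0<\theta_0<1$, let
$$
{\cal R}_\sigma=\big\{L=L^T:\ \|K^{-(1-\sigma)/2}(L-K)K^{-(1+\sigma)/2}\|\le\theta_0\big\}.
$$
These matrices are positive definite. They are uniform isomorphisms from $H^{1+\sigma}$ to $H^{-1+\sigma}$ in the discrete Sobolev scale generated by $K$.

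\begin{corollary}\label{cor:reg}
For $0\le\sigma<1$ and $\delta\le\frac14$, with a constant depending on $d,\rho_0,\theta_0,\sigma$,
$$
Q({\cal R}_\sigma)+\ell\ \gtrsim\ \min\Big\{\ell\Big(\frac Rr\Big)^{1-\sigma},\ \Big(\frac\ell{r^{1-\sigma}}\Big)^{d/(d+1-\sigma)}\Big\}.
$$
\end{corollary}

\begin{proof}
Repeat the proof in Section \ref{sec:lb} with $\eta=\theta_0/12$ and, when $\rho\ge r$, with $\theta=\theta_1(r/\rho)^\sigma$. The constant $\theta_1\le\frac12$ is chosen below. The hard matrix is $L=K'+D^{1/2}\widehat HD^{1/2}$.

Since $K-K'$ is symmetric, both $\|(K-K')K^{-1}\|$ and $\|K^{-1}(K-K')\|$ are at most $\theta_0/2$. The three lines theorem, applied to $K^{-z}(K-K')K^{z-1}$, gives the same bound in the norm defining ${\cal R}_\sigma$.

By Lemma \ref{lem:modes}\,iii), $D^2\preceq K^2$. Operator monotonicity of powers gives $\|D^\alpha K^{-\alpha}\|\le1$ for $0<\alpha\le1$. With $D^+$ the pseudoinverse, it follows that
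$$
\|K^{-(1-\sigma)/2}D^{1/2}\widehat HD^{1/2}K^{-(1+\sigma)/2}\|
\le\|D^{\sigma/2}\widehat H(D^+)^{\sigma/2}\|\lesssim(\rho/r)^\sigma\theta=\theta_1 .
$$
So $L\in{\cal R}_\sigma$ if $\theta_1$ is small enough. In place of (\ref{claim}), inequality (\ref{count}) now gives $k+\ell\gtrsim\ell(\rho/r)^{1-\sigma}$, which is again trivial for $\rho<r$. The claim follows from $\rho\gtrsim\min\{R,(k+\ell)^{-1/d}\}$.
\end{proof}

\begin{remark}
{\rm
We do not claim that this exponent is sharp for $\sigma>0$. For control constraints, however, the threshold $\sigma=1$ is exact. On ${\cal R}_1$ we have $\|Lp\|\asymp\|Kp\|$. Hence $\Sc=\nu L^2+I-\Pi$ is spectrally equivalent to the known matrix $\nu K^2+I-\Pi$, and $O(\ell)$ queries suffice. This use of full regularity parallels \cite{MNN,SZ}.
}
\end{remark}

\section{Conclusions}\label{sec:concl}
For nondegenerate active sets, we have determined the number of scalar solves that a deterministic black-box method needs for a Newton system. The bounds match up to constants and an additive $O(\ln(1/\delta))$. The approximation of \cite{PST} attains this order for control, mixed and state constraints. Symmetry of the operator and arbitrary complex shifts do not lower it.

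A uniformly robust deterministic solver must therefore use something more, such as locality of the operator, full elliptic regularity, or coupled state-adjoint solves. Our proof does not cover randomized algorithms. Their complexity remains open, as does the sharp exponent under partial regularity.

\section*{Appendix}
Here we prove the two auxiliary lemmas.

\vskip 0.1in
{\em Proof of Lemma \ref{lem:select}.}
The argument follows the device of \cite{KLV}. Choose twelve real unit vectors one after another, five in $\cU$ and seven in $\cV$. Each is taken orthogonal to ${\cal Y}$. For every earlier choice $y$, it is also taken orthogonal to $y$ and to the real and imaginary parts of $Gy$ and $G^Ty$. These are at most $\dim{\cal Y}+55$ linear conditions, so the choice is possible. The twelve vectors are orthonormal, and $x^TGy=0$ for any two different ones.

Tverberg's theorem in the plane \cite{Tv} states that any $3j-2$ points, not necessarily distinct, can be split into $j$ groups whose convex hulls have a common point. Apply it with $j=3$ to the seven numbers $x^TGx\in\CC$ belonging to the vectors in $\cV$. Call the common point $g_\cV$.

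In group $i$, write $g_\cV=\sum_x\pi_x\,x^TGx$ with $\pi_x\ge0$ and $\sum_x\pi_x=1$, and set $v_i=\sum_x\sqrt{\pi_x}\,x$. Then $\|v_i\|=1$ and $v_i^TGv_i=g_\cV$. The same construction with $j=2$, applied to four of the vectors in $\cU$, gives $e'$ and $\tilde e$. The fifth vector is $e''$. Orthogonality and property i) are preserved because the groups are disjoint.
\endproof

\vskip 0.2in
{\em Proof of Lemma \ref{lem:modes}.}
Let ${\cal B}\subseteq\cA$ be a cube with $N\ge\rho_0/h$ nodes per side, and let $K_{\cal B}$ be the corresponding principal submatrix of $K$. Vectors on ${\cal B}$ are extended by zero. The eigenvectors of $K_{\cal B}$ are tensor products of the sine vectors $(\sin(\pi ij/(N+1)))_{i=1}^N$. The one-dimensional eigenvalues are
$$
\kappa(j)=\frac4{h^2}\sin^2\frac{\pi j}{2(N+1)},\qquad 4j^2\le\kappa(j)\le\frac{\pi^2j^2}{\rho_0^2}.
$$
We use this formula and these bounds also for real $j\in[0,N]$.

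Put $J=\rho_0/(2\rho_\cU)$, so that $10/\eta\le J\le N/2$. Let ${\cal W}_1$ consist of those combinations of the sine vectors with $J\le j\le(1+\eta)J$ that vanish at $i=1,2,N-1,N$. Then $\dim{\cal W}_1\ge\eta J-5\ge\eta J/2$. Let ${\cal W}$ be the $d$-fold tensor product of ${\cal W}_1$, and set
$$
\cU=K{\cal W},\qquad\lambda_\cU=d\,\kappa(J).
$$
Thus $\dim\cU\ge(\eta J/2)^d\ge(\rho_1/\rho_\cU)^d$ and $\lambda_\cU\asymp\rho_\cU^{-2}$.

Vectors in ${\cal W}$ vanish on the two outer layers of ${\cal B}$. Hence every $x\in\cU$ is supported in ${\cal B}$ and satisfies $Kx=K_{\cal B}x$ and $K^{-1}x=K_{\cal B}^{-1}x$. By concavity of the sine, $\kappa((1+\eta)J)\le(1+\eta)^2\kappa(J)$. So $\cU$ lies in the spectral subspace of $K_{\cal B}$ for the interval $[\lambda_\cU,(1+3\eta)\lambda_\cU]$. For $x\in\cU$ this gives
$$
\|\lambda_\cU^{-1}Kx-x\|\le3\eta\|x\|,\qquad
\|\lambda_\cU K^{-1}x-x\|\le3\eta\|x\|,\qquad
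\|\lambda_\cU K^{-1}x\|\le\|x\| .
$$

Construct $\cV$ in the same way from a cube in $\cI$, and let $P=P_\cU+P_\cV$. The two cubes are disjoint, so the estimates combine to
$$
\|KD^+-P\|\le3\eta,\qquad\|K^{-1}D-P\|\le3\eta,\qquad\|K^{-1}D\|\le1,
$$
where $D^+$ is the pseudoinverse of $D$. The last estimate proves iii).

Define $K'=D+(I-P)K(I-P)$, which satisfies i). From $K-K'=PK-D+(I-P)KP$ we obtain
$$
(K-K')K^{-1}=(P-DK^{-1})+(I-P)(KD^+-P)\,DK^{-1}.
$$
The right-hand side has norm at most $6\eta$. The symmetric matrix $K^{-1/2}(K-K')K^{-1/2}$ is similar to the left-hand side, so its eigenvalues lie in $[-6\eta,6\eta]$. This proves ii).
\endproof

\end{document}
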